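# A sharp latent-dimension threshold for reconstructing ODEs with uncertainty by the local squared Wasserstein-2 method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the local squared Wasserstein-2 ($W_2$) method of Xia and Shen can reconstruct an autonomous ordinary differential equation (ODE) whose right-hand side is unknown and depends on latent random variables. The method matches the conditional distribution of the state separately at each time. Suppose there are $n$ state variables and $r$ latent variables. If $r<n$, then for a generic ODE every model with zero loss has the correct distribution of entire trajectories, however many latent variables that model uses. If $r\ge n\ge3$ and the initial conditions are bounded, this fails on an open set of ODEs: we construct smooth models with exactly zero loss that generate trajectories the true ODE cannot produce. For nonrecurrent dynamics, matching pairs of time points generically restores uniqueness for every $r$.

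## 1 Introduction

ODEs with latent random parameters describe populations whose members obey different deterministic laws. They are common in uncertainty quantification (UQ), where often neither the form of the equation nor the distribution of its parameters is known.

Uniqueness theorems for recovering dynamics from distributions cover several other settings. Ensemble observability concerns an unknown distribution under known dynamics [4]. Other results recover one deterministic vector field [5], or the drift and diffusion of one Markov process [6–8]. For heterogeneous populations, Elvander and Haasler [9] separate finitely many ensembles. Lagemann et al. [10] prove identifiability within a parametric family when an observed context determines the subpopulation.

The local squared $W_2$ method of Xia and Shen [1] needs neither a parametric family nor a context. It trains a neural network with random weights to match the distribution of the state, given the initial condition, at each time. The statistical error of such neighborhood methods is studied in [1, 3, 11]. For ODEs, the analysis in [1], and that in [2] for a known right-hand side, shows that a small loss is *necessary* for reconstruction. To our knowledge, sufficiency has remained open for an unknown right-hand side. The latent variable is frozen along each trajectory, so the state is not Markov, and its transition laws cannot be composed to obtain the law of a trajectory.

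We study the ground truth ODE
$$\dot y=g(y,\omega),\qquad y(0)=x\in\mathbb R^n,\qquad \omega\in\Omega=[-1,1]^r,\tag{1}$$
and an approximate ODE
$$\dot{\hat y}=\hat g(\hat y,\hat\omega),\qquad \hat y(0)=x,\tag{2}$$
where $\hat\omega$ lies in an arbitrary sample space.

Our contributions are the following: i) for $r<n$, we prove that the loss generically identifies the law of trajectories and, for systems that converge to equilibria, the law of the vector field itself; ii) for $r\ge n\ge3$, we construct spurious exact minimizers, which shows that the threshold is sharp; and iii) we prove that coupling two time points removes the threshold for nonrecurrent dynamics.

## 2 Results

### 2.1 Time-decoupled squared $W_2$ loss function

Let $\rho$ be the law of $\omega$. Let $\nu$ be the law of the initial condition, which is independent of the latent variables, and put $D=\operatorname{supp}\nu$.

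We take $g$ in the Fréchet space $\mathcal G$ of smooth maps $\mathbb R^n\times\Omega\to\mathbb R^n$ with finite seminorms $\sup|\partial^\alpha g|/(1+|y|)$. An *approximate model* $\hat g$ is any random vector field whose realizations are locally Lipschitz and grow at most linearly. The constants may be random. This includes ReLU networks whose Gaussian weights are drawn once per trajectory.

Write $\Phi_t(x,\omega)$ and $\hat\Phi_t(x)$ for the flows of (1) and (2), and $\mu_{x,t},\hat\mu_{x,t}$ for their laws. Fix $T>0$, put $t_i=iT/m$, and define
$$\mathcal L(\hat g)=\frac1T\int_0^T\!\!\int_DW_2^2(\mu_{x,t},\hat\mu_{x,t})\,\nu(dx)\,dt,\qquad 
\mathcal L_m(\hat g)=\frac1{m+1}\sum_{i=0}^m\int_DW_2^2(\mu_{x,t_i},\hat\mu_{x,t_i})\,\nu(dx).$$
The time-averaged local loss of [1] is an empirical approximation of $\mathcal L_m$.

Let $\Pi_x,\hat\Pi_x$ be the laws of the whole solutions in $C([0,T];\mathbb R^n)$, equipped with the supremum norm. Put
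$$\mathcal L_{\rm path}(\hat g)=\int_DW_2^2(\Pi_x,\hat\Pi_x)\,\nu(dx).$$
We call $g$ *identifiable* if every approximate model with $\mathcal L(\hat g)=0$ has $\mathcal L_{\rm path}(\hat g)=0$. A *generic* property holds on a dense $G_\delta$ set and almost surely after a random perturbation of any $g$ (Definition 4.1).

**Theorem 2.1.** *Let $n\ge3$, let $D$ be the closure of a bounded open set, and let $\rho$ have a positive continuous density. If $r<n$, a generic $g\in\mathcal G$ is identifiable. If $r\ge n$, there is a nonempty open subset of $\mathcal G$ in which no $g$ is identifiable.*

This follows from the two more precise theorems below.

### 2.2 Reconstruction with fewer latent variables than state variables

**Theorem 2.2.** *Let $r<n$. For generic $g\in\mathcal G$, the following statements hold for all $\rho$, $\nu$ and $\hat g$.*

*(a) If $D$ is the closure of its interior and $\mathcal L(\hat g)=0$, then $\hat\Pi_x=\Pi_x$ for every $x\in D$. If in addition $D=\mathbb R^n$, the trajectory laws agree on all of $[0,\infty)$.*

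*(b) If $D=\mathbb R^n$, $\mathcal L_m(\hat g)=0$, and*
$$m>m_*:=\frac{n(2n+r)}{(n-r)^2},$$
*then $(\hat\Phi_{t_i}(x))_{i=0}^m$ and $(\Phi_{t_i}(x,\omega))_{i=0}^m$ have the same joint law for every $x$.*

The proof is given in Supplement S1. For the dimensions $n=4$, $r=1$ of the experiment in [1], with nondegenerate Gaussian initial conditions, part (b) requires only $m\ge5$.

Part (a) also covers approximate minimizers. Suppose that $\nu$ has a finite second moment, and that all realizations of the models $\hat g_j$ are $L$-Lipschitz with $|\hat g_j(0)|\le L$. Such fields form a compact set for locally uniform convergence. By Grönwall's inequality and dominated convergence, both losses are weakly continuous functions of the law of the field. Passing to subsequences shows that $\mathcal L(\hat g_j)\to0$ implies $\mathcal L_{\rm path}(\hat g_j)\to0$.

Genericity cannot be omitted. For $\omega$ uniform on $[-1,1]$, the two fields
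$$g_\pm(y,\omega)=\big(\cos(y_3+\pi\omega),\ \pm\sin(y_3+\pi\omega),\ 1\big)$$
generate helices of opposite handedness. In both models, the horizontal displacement at time $t$ is uniform on the circle of radius $2|\sin(t/2)|$.

### 2.3 Spurious minimizers at and above the threshold

**Theorem 2.3.** *Let $r\ge n\ge3$ and let $D$ be compact. Suppose that, for some $x^*\in D$, $\omega^*\in\operatorname{int}\Omega$ and $S>0$, the following conditions hold with $\gamma(s)=\Phi_s(x^*,\omega^*)$.*

- *(H1) $\rho$ dominates a positive multiple of Lebesgue measure near $\omega^*$.*
- *(H2) $\gamma$ is injective on $[-S-2T,S+2T]$, and $\gamma(s)\notin D$ for $S\le|s|\le S+2T$.*
- *(H3) $t^{-1}\partial_\omega\Phi_t(\gamma(s),\omega^*)$ has rank $n$ for $|s|\le S$ and $0\le t\le T$. At $t=0$, this matrix means $\partial_\omega g$.*

*Then for every $\eta>0$ there is an approximate model $\hat g$ with the following properties.*

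1. *$\hat\mu_{x,t}=\mu_{x,t}$ for all $x\in D$ and $t\in[0,T]$.*
2. *For every $x$ near $x^*$, with positive probability the solution of (2) on $[0,T]$ solves (1) for no $\omega\in\Omega$. In particular, $\mathcal L_{\rm path}(\hat g)>0$.*
3. *Every realization of $\hat g$ is smooth and differs from some $g(\cdot,\omega)$ by a compactly supported field of $C^1$ norm less than $\eta$.*

The proof is given in Supplement S2. Conditions (H2) and (H3) are open in $g$. They hold for $g=2e_n+(\omega_1,\dots,\omega_n)$ with $\omega^*=0$ and $S>\operatorname{diam}D$. Together with Theorem 2.2, this proves Theorem 2.1.

These two conditions also hold for *every* $g$ with $g(x^*,\omega^*)\ne0$ and $\operatorname{rank}\partial_\omega g(x^*,\omega^*)=n$, once $T$ and the neighborhood $D$ of $x^*$ are small enough.

By property 1, $\hat g$ has the same expected empirical local loss as an independent copy of the true model. This holds for every sample size, neighborhood radius and input norm.

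### 2.4 Application: reconstructing the distribution of the vector field

Equal trajectory laws give equal laws of $g(y,\omega)$ and $\hat g(y,\hat\omega)$ at each point $y$. They need not give equal joint laws at several points. For uniform $\omega$, the fields $\cos(\pi\omega)e_1$ and $\cos(\pi\omega+y_2)e_1$ are an example. Convergence to equilibria removes this ambiguity.

**Corollary 2.4.** *Let $g$ be generic as in Theorem 2.2, let $D=\mathbb R^n$, and let $\rho$ have a bounded density. Let $E$ be the set of $y$ such that $g(y,\omega)=0$ for some $\omega$. Assume that, for constants $c,C>0$:*

1. *every solution of (1) converges as $t\to\infty$;*
2. *for $0<\epsilon\le1$, $E$ can be covered by $C\epsilon^{-r}$ balls of radius $\epsilon$;*
3. *$|g(y,\omega)-g(y,\omega')|\ge c|\omega-\omega'|$ for $y\in E$ and $\omega,\omega'\in\Omega$.*

*If $\mathcal L(\hat g)=0$, then almost surely $\hat g=g(\cdot,\theta)$ on $\mathbb R^n$, for a single random variable $\theta$ with law $\rho$.*

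The proof is given in Supplement S3. The assumptions allow multistability. They hold, for example, in a neighborhood of the contracting system $g=(\omega,0)-y$.

### 2.5 Reconstruction by coupling two time points

For compact $D$, let $\mathcal G_0$ be the open set of $g$ such that $t\mapsto\Phi_t(x,\omega)$ is injective on $[0,T]$ for all $(x,\omega)\in D\times\Omega$. It contains the example $g=2e_n+(\omega_1,\dots,\omega_n)$ above.

**Theorem 2.5.** *Let $n$ and $r$ be arbitrary. For $g$ in a dense $G_\delta$ subset of $\mathcal G_0$, the following holds for all $\rho$ and $\hat g$. If $(\hat\Phi_s(x),\hat\Phi_t(x))$ and $(\Phi_s(x,\omega),\Phi_t(x,\omega))$ have the same law for all $x\in D$ and $s,t\in[0,T]$, then $\hat\Pi_x=\Pi_x$ for all $x\in D$.*

The proof is given in Supplement S4. Thus transport problems in $\mathbb R^{2n}$ suffice for any finite number of latent variables.

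## 3 Discussion

We showed that the number of latent variables in the true system decides whether time decoupling generically loses information. The number of random weights in the surrogate plays no role. Below the threshold, the supports of the marginals force every surrogate trajectory to be a true one. At and above the threshold, the effect of incorrect trajectories on the marginals can be cancelled exactly.

Several questions remain open. We do not settle the case $r\ge n$ for $n\le2$, or for initial distributions of full support. We give no convergence rate. A generic theorem also does not certify a particular equation, such as the linear example in [1], so a checkable criterion would be useful.

## 4 Methods

### 4.1 Incidences between trajectories of a generic ODE

**Definition 4.1.** Fix compactly supported $v_1,v_2,\ldots\in\mathcal G$ with $\|v_j\|_{C^j}\le2^{-j}$, whose span is dense among continuous maps for locally uniform convergence. Let $c_j$ be independent and uniform on $[-1,1]$. A property is *generic* if it holds on a $G_\delta$ set which, for every $g_0\in\mathcal G$, contains $g_0+\sum_jc_jv_j$ almost surely.

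Such a set is dense, and it is prevalent in the sense of [12]. Countably many generic properties hold simultaneously on a generic set.

Put $\mathbb T=T\mathbb Q$. A *configuration* is a finite set of points $(t,y)\in\mathbb T\times\mathbb R^n$ with distinct positions $y$. A parameter $\omega$ *joins* $(s,x)$ and $(t,y)$ if $y=\Phi_{t-s}(x,\omega)$. For fixed $\omega$, this is an equivalence relation.

**Proposition 4.2.** *If $r<n$, a generic $g$ has the following properties.*

*(G1) $\Phi_t(x,\omega)\ne x$ for all $x\in\mathbb Q^n$, $t\in\mathbb T\setminus\{0\}$ and $\omega\in\Omega$.*

*(G2) Consider a multigraph with $e$ edges on a configuration of $k$ points, with each edge labeled by a parameter that joins its endpoints. If $\ell$ distinct labels occur, and the edges with any one label form a forest, then $ne\le nk+r\ell$.*

The proof, in Supplement S1, uses the transversality method of Takens [13], Sauer, Yorke and Casdagli [14], and Sontag [15].

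The proposition concerns only $g$, so it applies against every $\hat g$. Since (2) is autonomous, a surrogate trajectory can be restarted at any of its points. Zero loss therefore joins *all pairs* among $k$ nearby points of that trajectory. This gives quadratically many incidences, whereas (G2) permits only linearly many independent ones.

### 4.2 Realizing a prescribed change of the marginals

Assume the hypotheses of Theorem 2.3, and put $R=S+2T$. Let $\sigma$ be an affine parametrization of a hyperplane transversal to $g(x^*,\omega^*)$, with $\sigma(0)=x^*$. For $u=(z,s)\in\mathbb R^{n-1}\times\mathbb R$, set
$$\Psi_\omega(u)=\Phi_s(\sigma(z),\omega).$$
In these coordinates the flow is $u\mapsto u+te_n$. For open cubes $Z\ni0$ and $Q\ni\omega^*$, put
$$U=Z\times(-S,S)\times Q,\qquad U^+=Z\times(-S-T,S+2T)\times Q.$$
By (H1)–(H3) and compactness, we can choose the cubes and $S'<S$ so that:

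- $\bar Q\subset\operatorname{int}\Omega$, and $\rho$ dominates a positive multiple of Lebesgue measure on $Q$;
- $(u,\omega)\mapsto(\Psi_\omega(u),\omega)$ is a diffeomorphism near $\bar Z\times[-R,R]\times\bar Q$;
- on this closed box, $\Psi_\omega(z,s)\in D$ implies $|s|\le S'$;
- the rank condition in (H3) holds at $(\Psi_\omega(u),\omega)$ for all $(u,\omega)\in\bar U$.

Let $P_0$ be the law of $g(\cdot,\omega)$ for $\omega$ uniform on $Q$. For a finite signed measure $P$ on vector fields, let $\mathcal MP(x,t,F)$ be the $P$-integral of $F$ evaluated at the time-$t$ solution from $x$. Throughout, $x\in D$, $t\in[0,T]$ and $F\in C_c^1(\mathbb R^n)$. Thus $\mathcal M$ is linear and records exactly the marginals seen by the loss.

Put $d=n+r+2$ and $p=4d+9$. Let $\mathcal K$ be the Banach space, with the $C^p$ norm, of maps $K:\mathbb R^{n+r}\times[0,T]\to\mathbb R^n$ that vanish outside $U\times[0,T]$ and at $t=0$. Define
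$$\Lambda K(x,t,F)=\frac1{|Q|}\int\nabla F(\Phi_t(x,\omega))\cdot\partial_u\Psi_\omega(u+te_n)K(u,\omega,t)\,d\omega.\tag{3}$$
The integral runs over those $\omega$ for which $x=\Psi_\omega(u)$ with $(u,\omega)\in U$. It is the first-order change of the marginals when the endpoint of the flow is displaced by $K$.

**Proposition 4.3.** *Given $\eta>0$, there are a constant $C$ and countably many probability laws $P_\alpha$, carried by fields with property 3 of Theorem 2.3, such that every $K\in\mathcal K$ has a representation*
$$\Lambda K=\sum_\alpha m_\alpha\,\mathcal M(P_\alpha-P_0),\qquad m_\alpha\ge0,\qquad\sum_\alpha m_\alpha\le C\|K\|_{C^p}.$$

The proof is given in Supplement S2. Because the coefficients are nonnegative, the effect of an incorrect component of a model can be cancelled by adding further components.

Each $P_\alpha$ is a rapidly oscillating deformation with a random phase, whose mean effect is a Stokes drift [16]. Correcting errors by successive oscillations follows the idea of Nash [17]. Here each correction uses a fresh portion of the probability mass, so the iteration is linear.

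## S1 Proof of Theorem 2.2

### S1.1 Proof of Proposition 4.2

We consider systems $G(\xi,g)=0$ of $b$ equations in $a<b$ real unknowns $\xi$, built from values of $g$ and its flow. Call a zero *regular* if the derivative with respect to $g$ is onto $\mathbb R^b$. The derivative of the flow in a direction $v$ is
$$\partial_g\Phi_t[v]=\int_0^t\partial_x\Phi_{t-s}(\Phi_s(x,\omega),\omega)\,v(\Phi_s(x,\omega),\omega)\,ds.\tag{S1}$$
This is continuous in $v$ for locally uniform convergence. Hence, at a regular zero, finitely many directions $v_1,\dots,v_J$ already give a surjection.

*Generically there is no regular zero.* Fix $J$ and condition on $c_j$ for $j>J$. Near a zero where the derivative in $(c_1,\dots,c_J)$ is onto, the implicit function theorem parametrizes the zeros $(\xi,c_1,\dots,c_J)$ by $a+J-b<J$ variables. Countably many such $C^1$ pieces project to a null set in $\mathbb R^J$. Fubini's theorem and a union over $J$ give the almost sure assertion.

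The set of $g$ with a regular zero is also $F_\sigma$. Indeed, we obtain a closed set by fixing $J$, restricting $\xi$ to a compact set, and bounding the Gram determinant of the derivative below by a positive constant.

For (G1), fix $x\in\mathbb Q^n$ and a positive $\tau\in\mathbb T$. Consider the two systems $g(x,\omega)=0$ and $\Phi_\tau(x,\omega)-x=0$. Each has $n$ equations in $r<n$ unknowns. Every zero of the first is regular. A zero of the second is regular if $\tau$ is the minimal period, as we see by concentrating $v$ near $\Phi_{\tau/2}(x,\omega)$ in (S1). If a nonconstant orbit has a period in $\mathbb T$, its minimal period is also in $\mathbb T$. Intersecting over $x$ and $\tau$ proves (G1).

For (G2), fix the times $s_1,\dots,s_k$, the multigraph, and the partition of its edges by label. There are countably many choices. The unknowns are $k$ distinct positions $x_i$ and $\ell$ distinct labels. An edge $ij$ with label $\omega$ gives the $n$ equations
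$$\Phi_{s_j-s_i}(x_i,\omega)-x_j=0.$$
For smooth compactly supported $h(y,\omega)$, take $v=(\partial_yh)g-(\partial_yg)h$. By (S1), the derivative of this edge's equations at a zero is
$$h(x_j,\omega)-\partial_x\Phi_{s_j-s_i}(x_i,\omega)\,h(x_i,\omega).$$
The values of $h$ at the $k\ell$ distinct pairs of a position and a label are arbitrary, and the matrices $\partial_x\Phi$ are invertible. Proceeding outward from a root in each tree, we can prescribe all these derivatives. So every zero is regular, and generically there is none when $ne>nk+r\ell$. ∎

### S1.2 From pairs of points to trajectories

Fix $g$ satisfying (G1) and (G2).

**Lemma S1.** *Suppose $k>(2n+r)/(n-r)$ points of a configuration are joined to one another by $\omega$. If a further point of the configuration is joined to them by $\omega_1,\dots,\omega_k$, respectively, then $\omega_i=\omega$ for some $i$.*

*Proof.* Suppose not. Take a tree labeled $\omega$ on the $k$ points, and add the $k$ edges to the further point. The edges with each label form a forest. By (G2),
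$$n(2k-1)\le n(k+1)+r(k+1).$$
This says $k(n-r)\le2n+r$, a contradiction. ∎

**Lemma S2.** *Let $m>m_*$. If every pair in a configuration of $m+1$ points is joined by some parameter, then a single parameter joins all the points.*

*Proof.* Choose a parameter for each pair, and let $\ell$ be the number of distinct parameters chosen. For each of them, list its equivalence classes with at least two points. Let $k_1,k_2,\dots$ be the sizes of all listed classes, and put a spanning tree on each class.

There are $e=\sum_a(k_a-1)\ge\ell$ edges, so (G2) gives $(n-r)e\le n(m+1)$. Every pair lies in a listed class. Therefore
$$m(m+1)\le\sum_ak_a(k_a-1)\le\frac{n(m+1)}{n-r}\max_ak_a.$$
Some class thus has at least $m(n-r)/n>(2n+r)/(n-r)$ points. By Lemma S1, it contains every point. ∎

### S1.3 Completion of the proof

In case (a), fix any integer $m>m_*$. Call $t$ *observed* if $t\in[0,T]$ in case (a), or if $t\in\{t_0,\dots,t_m\}$ in case (b).

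**Step 1: supports.** Both families of marginals are weakly continuous in $(x,t)$. Zero loss therefore gives $\hat\mu_{x,t}=\mu_{x,t}$ for all $x\in D$ and all observed $t$. Use a countable dense set of $(x,t)$, the continuity of the flows, and the compactness of $\Omega$. We obtain that, almost surely,
$$\hat\Phi_t(x)\in\Phi_t(x,\Omega)\qquad\text{for all }x\in D\text{ and all observed }t.\tag{S2}$$

Fix such a realization and $x\in\mathbb Q^n\cap\operatorname{int}D$, and write $X_t=\hat\Phi_t(x)$. Let $s<t$, with $t-s$ observed. If $X_s\in D$, then (S2) joins $(s,X_s)$ to $(t,X_t)$. Moreover $X_s\ne X_t$. Otherwise injectivity of $\hat\Phi_s$ would give $\hat\Phi_{t-s}(x)=x$, contradicting (S2) and (G1).

**Step 2: the trajectory is a true one.** In case (b), Lemma S2 gives $\theta\in\Omega$ with $X_{t_i}=\Phi_{t_i}(x,\theta)$ for all $i$.

In case (a), choose $\epsilon\in(0,T]$ such that $X_s\in D$ on $[0,\epsilon]$. Choose $m+1$ times in $\mathbb T\cap[0,\epsilon]$, including $0$. Lemma S2 gives a parameter $\theta$ joining the corresponding points. For any other $t\in\mathbb T\cap[0,T]$, the point $(t,X_t)$ is joined to each of them, because the earlier point of each pair lies in $D$. Lemma S1 and continuity give $X_t=\Phi_t(x,\theta)$ on $[0,T]$.

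Suppose also that $D=\mathbb R^n$, and that this identity holds on $[0,b]$ with $b\ge T$. For $t\in\mathbb T\cap(b,b+T/2]$, the point $(t,X_t)$ is joined to every $(s,X_s)$ with $s\in\mathbb T\cap[b-T/2,b]$. Lemma S1 extends the identity to $[0,b+T/2]$, and induction extends it to $[0,\infty)$.

**Step 3: the law of $\theta$.** For $1\le i\le m$, let $\Omega_i$ be the set of $\omega$ such that $\Phi_{t_i}(x,\omega')\ne\Phi_{t_i}(x,\omega)$ for all $\omega'\ne\omega$. Its complement is $\sigma$-compact, so $\Omega_i$ is Borel.

These sets cover $\Omega$. Indeed, by (G1), the points $(t_i,\Phi_{t_i}(x,\omega))$, $0\le i\le m$, form a configuration. If $\omega$ were in no $\Omega_i$, then $(0,x)$ would be joined to each of the other $m$ points by a parameter different from $\omega$. This contradicts Lemma S1.

Hence $\omega\mapsto(\Phi_{t_i}(x,\omega))_i$ is a continuous injection of a compact set, and $\theta$ is unique and measurable. For compact $B\subset\Omega_i$,
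$$\mathbb P(\theta\in B)=\hat\mu_{x,t_i}(\Phi_{t_i}(x,B))=\mu_{x,t_i}(\Phi_{t_i}(x,B))=\rho(B).$$
By inner regularity, $\theta$ has law $\rho$. This proves the assertions for a dense set of $x\in D$, and continuity in $x$ proves them on $D$. ∎

## S2 Proof of Theorem 2.3

We use the notation of Subsection 4.2 and write $\Delta_tf(u)=f(u+te_n)-f(u)$.

Given a frequency $N\ge1$, the notation $f=O(a)$ means in this supplement that
$$\|f\|_{C^j}\le C_j\,aN^j\qquad\text{for every }j\ge0,$$
with constants independent of $N$, $a$ and the indices and phases introduced below. We use three rules. They follow from the chain rule, Taylor's formula and the inverse function theorem, after dilating the independent variables by $N$.

- We have $O(a)O(b)=O(ab)$. If $f=O(a)$, its first derivatives are $O(aN)$. So is $f/t$, if $f$ vanishes at $t=0$.
- If $k=O(b)$ and $bN$ is sufficiently small, then $\mathrm{id}+k$ is a diffeomorphism with inverse $\mathrm{id}+O(b)$. For $f=O(a)$,
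$$f\circ(\mathrm{id}+k)=f+O(abN)=f+(\partial f)k+O(ab^2N^2).$$
Our diffeomorphisms never change $t$.
- Fixed smooth changes of variables preserve $O(a)$. For a fixed smooth $\Theta(\cdot,\zeta)$ and $f=O(a)$ with $a$ small,
$$\Theta(\cdot,f)=\Theta(\cdot,0)+\partial_\zeta\Theta(\cdot,0)f+O(a^2).$$

### S2.1 The exact effect of a deformation

A *deformation* is a smooth family $H(\cdot,\omega)$ of diffeomorphisms of $\mathbb R^n$ that equals the identity outside a compact subset of $U^+$ and satisfies $|H-\mathrm{id}|<T$. Push $g(\cdot,\omega)$ forward by $\Psi_\omega\circ H\circ\Psi_\omega^{-1}$, extended by the identity. Let $P_H$ be the law of this field for $\omega$ uniform on $Q$.

For $(u,\omega)\in U$ and $t\in[0,T]$, the new flow in coordinates is $u+te_n+w_H$, where
$$w_H=H(H^{-1}u+te_n)-u-te_n.$$

Let $x\in D$. Suppose $\Phi_{t'}(x,\omega)=\Psi_\omega(z,s')$ for some $t'\in[0,T]$ and $(z,s',\omega)\in U^+$. Then $x=\Psi_\omega(z,s'-t')$ with $|s'-t'|<R$, and hence $|s'-t'|\le S'$. So the deformation affects only those initial conditions in $D$ that have coordinates in $U$ with $|s|\le S'$.

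Fix a smooth $\beta(s)$ with compact support in $(-S,S)$ and equal to $1$ on $[-S',S']$. We have shown that
$$\mathcal M(P_H-P_0)=\mathcal N(\beta w_H),\qquad\Lambda(\beta K)=\Lambda K,\tag{S3}$$
where, with the domain of integration in (3),
$$\mathcal Nw(x,t,F)=\frac1{|Q|}\int\big[F(\Psi_\omega(u+te_n+w))-F(\Psi_\omega(u+te_n))\big]\,d\omega.$$

The next lemma expresses this nonlinear quantity exactly through $\Lambda$. It is the only place where $r\ge n$ is used. The interpolation in its proof is in the manner of Moser [18].

**Lemma S3.** *Let $w=O(a)$ have compact support in $U\times[0,T]$ and vanish at $t=0$. If $aN^2$ is sufficiently small, there is a smooth $K[w]\in\mathcal K$ with*
$$\mathcal Nw=\Lambda K[w],\qquad K[w]=w+O(a^2N^3).$$
*The construction depends smoothly on any additional parameters.*

*Proof.* Write $\Phi_t(x,\omega)=x+tM(x,\omega,t)$. The map $M$ is smooth, and $\partial_\omega M$ has rank $n$ on the compact set corresponding to $\bar U\times[0,T]$. Apply the implicit function theorem to increments of the form $(\partial_\omega M)^{\mathsf T}\xi$. For small $\zeta$, it gives a smooth $\Theta(x,\omega,t,\zeta)$ with
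$$M(x,\omega+\Theta,t)=M(x,\omega,t)+\zeta,\qquad\Theta|_{\zeta=0}=0.$$
Take
$$\zeta=t^{-1}\big[\Psi_\omega(u+te_n+w)-\Psi_\omega(u+te_n)\big],\qquad\vartheta=\Theta(\cdot,\zeta).$$
We regard these as functions of $(x,\omega,t)$, extended by zero. The rules above give
$$t\zeta=\partial_u\Psi_\omega(u+te_n)w+O(a^2),\qquad\vartheta=O(aN),\qquad(\partial_\omega M)\vartheta=\zeta+O(a^2N^2).\tag{S4}$$

For fixed $(x,t)$ and $0\le\lambda\le1$, the map $\tau_\lambda(\omega)=\omega+\lambda\vartheta$ is a diffeomorphism of $\mathbb R^r$. It is the identity outside a compact subset of $Q$, so it preserves $Q$. Put
$$V=\int_0^1\Big(\frac{\vartheta}{\det\partial_\omega\tau_\lambda}\Big)\circ\tau_\lambda^{-1}\,d\lambda=\vartheta+O(a^2N^3).$$
This function vanishes wherever $\vartheta$ does, because $\tau_\lambda$ fixes those points. With $f(\omega)=F(\Phi_t(x,\omega))$, a change of variables gives
$$|Q|\,\mathcal Nw=\int_Q(f\circ\tau_1-f)\,d\omega=\int_0^1\!\!\int_Q(\nabla f\circ\tau_\lambda)\cdot\vartheta\,d\omega\,d\lambda=\int_Q\nabla f\cdot V\,d\omega.$$
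Thus
$$K[w]=[\partial_u\Psi_\omega(u+te_n)]^{-1}\,t\,(\partial_\omega M)V$$
satisfies $\mathcal Nw=\Lambda K[w]$. It lies in $\mathcal K$, and (S4) gives the estimate. ∎

### S2.2 Oscillations with a prescribed mean effect

**Lemma S4.** *Let $A,B=O(1)$ be scalar functions of $(u,\omega)$ with compact supports in $U$ and $U^+$, respectively, and let $1\le i\le n$. If $\varepsilon>0$ and $\varepsilon N$ is sufficiently small, there are a probability law $P$ and a smooth $\mathcal E\in\mathcal K$ with*
$$\mathcal M(P-P_0)=\tfrac12\varepsilon^3\Lambda\big(A\,\Delta_tB\,e_i+\mathcal E\big),\qquad\mathcal E=O(\varepsilon N^3).$$
*The law $P$ is carried by smooth fields that differ from some $g(\cdot,\omega)$ by a compactly supported field of $C^1$ norm at most $C\varepsilon N$.*

*Proof.* Since $n\ge3$, we can choose an index $l\notin\{i,n\}$. Suppress $\omega$ from the notation, and put
$$h(u,\psi)=A(u)\sin\psi\,e_l+B(u)\cos\psi\,e_i,\qquad H_\varphi(u)=u+\varepsilon^2h(u,\varphi+u_l/\varepsilon).$$
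We have $|\partial_uH_\varphi-I|\le C\varepsilon$, so $H_\varphi$ is a deformation. Let $P$ be the average of $P_{H_\varphi}$ over $\varphi\in[0,2\pi]$.

In coordinates, the deformed field is $(\partial_sH_\varphi)\circ H_\varphi^{-1}$. The phase does not depend on $s$, because $l\ne n$. The $C^1$ distance of this field from $e_n$ is therefore at most $C\varepsilon^2N(N+\varepsilon^{-1})\le C'\varepsilon N$.

To remove the fast variable, define
$$G(u,\psi)=\big(u+\varepsilon^2h(u,\psi),\ \psi+\varepsilon A(u)\sin\psi\big),\qquad W_\psi(u,t)=\varepsilon^2(\Delta_th)\big(G^{-1}(u,\psi)\big).$$
If $u=H_\varphi(v)$, then $l\ne i$ gives $G(v,\varphi+v_l/\varepsilon)=(u,\varphi+u_l/\varepsilon)$. Consequently,
$$w_{H_\varphi}(u,t)=\varepsilon^2(\Delta_th)(v,\varphi+v_l/\varepsilon)=W_{\varphi+u_l/\varepsilon}(u,t).$$
In (S3), average over $\varphi$ first, with $x,t,\omega$ fixed, and substitute $\psi=\varphi+u_l/\varepsilon$. By periodicity,
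$$\mathcal M(P-P_0)=\frac1{2\pi}\int_0^{2\pi}\mathcal N(\beta W_\psi)\,d\psi.\tag{S5}$$

We have $G=\mathrm{id}+O(\varepsilon)$ and
$$G^{-1}=\mathrm{id}-(0,\varepsilon A\sin\psi)+O(\varepsilon^2N).$$
Hence $W_\psi=O(\varepsilon^2)$, and
$$W_\psi=\varepsilon^2\Delta_th-\varepsilon^3A\sin\psi\,\big(\Delta_tA\cos\psi\,e_l-\Delta_tB\sin\psi\,e_i\big)+O(\varepsilon^4N^2).$$
The average over $\psi$ is $\frac12\varepsilon^3A\,\Delta_tB\,e_i+O(\varepsilon^4N^2)$.

The function $W_\psi$ vanishes at $t=0$, and for $(z,\omega)$ outside a compact subset of $Z\times Q$. So Lemma S3 applies to $\beta W_\psi$ with $a=\varepsilon^2$. The right side of (S5) equals $\Lambda\bar K$, where
$$\bar K=\frac1{2\pi}\int_0^{2\pi}K[\beta W_\psi]\,d\psi=\tfrac12\varepsilon^3\beta A\,\Delta_tB\,e_i+O(\varepsilon^4N^3).$$
Put $\mathcal E=2\varepsilon^{-3}\bar K-\beta A\,\Delta_tB\,e_i$, and use the second identity in (S3). ∎

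### S2.3 Decomposition of a displacement

**Lemma S5.** *There is a countable family $(A_\alpha,B_\alpha,i_\alpha,N_\alpha)$ that satisfies the assumptions on $(A,B,i,N)$ in Lemma S4 uniformly, with $\sum_\alpha N_\alpha^{-d}<\infty$, such that every $K\in\mathcal K$ has a uniformly convergent expansion*
$$K=\sum_\alpha c_\alpha A_\alpha\,\Delta_tB_\alpha\,e_{i_\alpha},\qquad0\le c_\alpha\le CN_\alpha^{-p}\|K\|_{C^p}.$$

*Proof.* Let $\delta(u,\omega)$ be the distance to the complement of the box $U$. For $j\ge0$, choose cutoffs $\chi_j$ equal to $1$ where $\delta\ge2^{-j}$ and to $0$ where $\delta\le2^{-j-1}$, with $\|\chi_j\|_{C^q}\le C_q2^{jq}$ for all $q$. Put $\chi_{-1}=0$ and $K_j=(\chi_j-\chi_{j-1})K$.

By Taylor's formula, derivatives of $K$ of order $q\le p$ are bounded by $C\delta^{p-q}\|K\|_{C^p}$. Thus $K=\sum_jK_j$, and
$$\|K_j\|_{C^0}\le C2^{-jp}\|K\|_{C^p},\qquad\|K_j\|_{C^p}\le C\|K\|_{C^p}.$$
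Extend $K_j$ across $t=0$ and $t=T$ by reflection of order $p$ [19], followed by a fixed cutoff. This extension is bounded in both $C^0$ and $C^p$, so both estimates persist.

Now use the variables $(u,\omega,s')$, where $s'=s+t$, and expand in a real Fourier series on a fixed large torus of dimension $d-1$. The terms have the form $c\,a(u,\omega)\,b(s')\,e_i$. Here $a$ and $b$ are products of sines and cosines, and we absorb a sign into $a$ so that $c\ge0$. For frequency vector $k$, put $N=2^j+|k|$. The two estimates give $c\le CN^{-p}\|K\|_{C^p}$.

Since $K_j$ vanishes at $t=0$, subtracting the series at $t=0$ gives
$$K_j=\sum c\,a(u,\omega)\big(b(s+t)-b(s)\big)e_i.$$
We may multiply this identity by $\chi_{j+1}$, which equals $1$ on the support of $K_j$.

Choose $\chi_j^+$ with compact support in $U^+$, equal to $1$ on $\operatorname{supp}\chi_{j+1}+[0,T]e_n$, and with $\|\chi_j^+\|_{C^q}\le C_q2^{jq}$. Set $A=\chi_{j+1}a$ and $B=\chi_j^+b(s)$. Then $A,B=O(1)$, and $A\,\Delta_tB=\chi_{j+1}\,a\,(b(s+t)-b(s))$. Finally,
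$$\sum_{j\ge0}\sum_{k\in\mathbb Z^{d-1}}(2^j+|k|)^{-d}\le C\sum_{j\ge0}2^{-j}<\infty.\qquad∎$$

### S2.4 Proof of Proposition 4.3

Apply Lemma S4 to each member of this family, with $\varepsilon_\alpha=\kappa N_\alpha^{-d-3}$ and $\kappa$ small. We obtain laws $P_\alpha$ and errors $\mathcal E_\alpha$ satisfying
$$\|\mathcal E_\alpha\|_{C^p}\le C\kappa N_\alpha^{p-d}.$$
Given $K$, take its coefficients from Lemma S5 and set
$$m'_\alpha=2c_\alpha\varepsilon_\alpha^{-3},\qquad K'=-\sum_\alpha c_\alpha\mathcal E_\alpha.$$
Since $3d+9=p-d$ and $\sum_\alpha N_\alpha^{-d}<\infty$,
$$\|K'\|_{C^p}\le C\kappa\|K\|_{C^p},\qquad\sum_\alpha m'_\alpha\le C\kappa^{-3}\|K\|_{C^p},$$
with $C$ independent of $\kappa$. Lemma S4 also gives
$$\Lambda K=\sum_\alpha m'_\alpha\mathcal M(P_\alpha-P_0)+\Lambda K'.$$

Fix $\kappa$ so small that $\|K'\|_{C^p}\le\frac12\|K\|_{C^p}$ and the $C^1$ bounds in Lemma S4 are below $\eta$. Repeat the construction with $K'\in\mathcal K$ in place of $K$, and continue. The remainders tend to zero in $\mathcal K$, and the total masses are bounded by a geometric series. Summing the coefficients over all stages proves the proposition. ∎

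### S2.5 Completion of the proof

Choose a smooth $\chi$ with compact support in $U$ and equal to $1$ near $(0,\omega^*)$. For large $N$, consider the deformation
$$H_*(u,\omega)=u+N^{-3}\chi(u,\omega)\sin(Ns)\,e_1.$$
It changes the field by at most $C/N$ in $C^1$. Also $w_{H_*}=O(N^{-3})$. By (S3) and Lemma S3, there is $K_*\in\mathcal K$ with $\mathcal M(P_{H_*}-P_0)=\Lambda K_*$.

For $(u,\omega,t)$ in a neighborhood of $(0,\omega^*,0)$ independent of $N$, the deformed solution in coordinates is
$$u+te_n+N^{-3}\big(\sin N(s+t)-\sin Ns\big)e_1.$$
Its fourth time derivative attains size $N$. Solutions of (1) that lie in these charts have fourth derivatives bounded uniformly over $\Omega$ and over the charts. Fix $N$ larger than this bound, and large enough that $C/N<\eta$. Then $P_{H_*}$ has properties 2 and 3.

Apply Proposition 4.3 to $-K_*$. Let $P$ be the law of the true field. By the choice of $Q$, we have $P\ge c_0P_0$ for some $c_0>0$. Choose $b>0$ with $b(1+\sum_\alpha m_\alpha)\le c_0$, and put
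$$\hat P=P+b\,(P_{H_*}-P_0)+b\sum_\alpha m_\alpha(P_\alpha-P_0).$$
This is a probability measure, and
$$\mathcal M\hat P=\mathcal MP+b\Lambda K_*-b\Lambda K_*=\mathcal MP.$$
This proves property 1. Property 2 follows from $\hat P\ge bP_{H_*}$ and $x^*\in\operatorname{supp}\nu$. Property 3 holds for every component of the mixture. ∎

## S3 Proof of Corollary 2.4

We first show that $\hat g$ almost surely has finitely many zeros in $E$, by a counting argument of Bulinskaya type. By Theorem 2.2, $\hat g(y)$ has the law of $g(y,\omega)$. Assumption 3 and the bounded density give
$$\mathbb P(|\hat g(y)|\le a)\le Ca^r\qquad(y\in E,\ a>0).$$
By assumption 2, choose a $1/j$-net $E_j\subset E$ with at most $Cj^r$ points. For an integer $L$, let $Y_{j,L}$ count the points of $E_j$ at which $|\hat g|\le L/j$. Then $\mathbb EY_{j,L}\le CL^r$. By Fatou's lemma, almost surely $\liminf_jY_{j,L}<\infty$ for every $L$.

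Each realization is $L$-Lipschitz on the bounded set $E$ for some $L$. If it has $k$ distinct zeros in $E$, then $Y_{j,L}\ge k$ for all large $j$. So it has only finitely many zeros there.

By Supplement S1, almost surely, for each $x\in\mathbb Q^n$ there is $\theta(x)$ with $\hat\Phi_t(x)=\Phi_t(x,\theta(x))$ for all $t\ge0$. The limit of this solution is a zero of both $\hat g$ and $g(\cdot,\theta(x))$. By assumption 3, the limit determines $\theta(x)$. Hence $\theta(x)$ takes finitely many values $\theta_1,\dots,\theta_k$.

The closed sets
$$F_j=\{x:\hat\Phi_t(x)=\Phi_t(x,\theta_j)\text{ for all }t\ge0\}$$
cover $\mathbb Q^n$, and therefore cover $\mathbb R^n$. They are disjoint by assumptions 1 and 3. Since $\mathbb R^n$ is connected, $k=1$. Thus $\hat g=g(\cdot,\theta(0))$, and $\theta(0)$ has law $\rho$ by Step 3 of Supplement S1.3. ∎

## S4 Proof of Theorem 2.5

Fix $x\in D$ and an integer $k\ge1$. Let $\mathcal B_{x,k}$ be the set of $g\in\mathcal G_0$ with the following property. For some $\rho$, there is a law $\Pi'$ on $C([0,T];\mathbb R^n)$ that has the same two-time marginals as $\Pi_x$, but Prokhorov distance at least $1/k$ from it.

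It suffices to show that $\mathcal B_{x,k}$ is closed and nowhere dense in $\mathcal G_0$. We can then apply Baire's theorem over $k$ and a countable dense set of $x$, and use continuity in $x$.

**Closedness.** Let $g_j\to g$ with $g_j\in\mathcal B_{x,k}$, and let $\rho_j,\Pi'_j$ be the corresponding laws. The true paths start at $x$ and have a common Lipschitz constant. Both properties are determined by two-time marginals, so all $\Pi'_j$ are carried by one compact set. Weak subsequential limits of $\rho_j$ and $\Pi'_j$ show that $g\in\mathcal B_{x,k}$.

**Density of the complement.** Let $g\in\mathcal G_0$, and put $\gamma(t,\omega)=\Phi_t(x,\omega)$. We approximate $\gamma$ in $C^\infty([-1,T+1]\times\Omega)$ by maps whose coordinates are finite sums
$$\tilde\gamma_i(t,\omega)=x_i+\sum_j\xi_{ij}(\omega)f_{ij}(t),\qquad f_{ij}(t)=e^{\lambda_{ij}t}-1,$$
where the numbers $\lambda_{ij}$ are jointly linearly independent over $\mathbb Q$. To do so, first approximate $\gamma-x$ by polynomials vanishing at $t=0$. Then approximate each $t^q/q!$, $q\ge1$, by a divided difference of $\lambda\mapsto e^{\lambda t}-1$ at nodes near zero.

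Since $g\in\mathcal G_0$, the map $(t,\omega)\mapsto(\gamma(t,\omega),\omega)$ embeds $[0,T]\times\Omega$. Choose a smooth $\tau(y,\omega)\in[-1,T+1]$ that equals $t$ on its image, and a compactly supported cutoff $\chi$ that equals $1$ there. The maps
$$y\mapsto y+\chi(y,\omega)\,(\tilde\gamma-\gamma)(\tau(y,\omega),\omega)$$
are diffeomorphisms close to the identity. Pushing $g$ forward by them gives $\tilde g$, arbitrarily close to $g$, whose solutions from $x$ on $[0,T]$ are $\tilde\gamma$.

Fix any $\rho$, and let $X$ be a continuous process with the two-time marginals of $\tilde\gamma$. As above, its paths are uniformly bounded. If $\phi\in L^2[0,T]$ is orthogonal to the functions $(f_{ij})_j$, then
$$\mathbb E\langle X_i-x_i,\phi\rangle^2=0,$$
because this expectation depends only on two-time marginals. Hence, almost surely, $X_i-x_i=\sum_j\hat\xi_{ij}f_{ij}$, with bounded random coefficients.

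For every $q\ge1$ and $t\in[0,T]$, we now have
$$\mathbb E\Big(\sum_{i,j}\hat\xi_{ij}f_{ij}(t)\Big)^q=\mathbb E\Big(\sum_{i,j}\xi_{ij}f_{ij}(t)\Big)^q.$$
Distinct monomials in the functions $e^{\lambda_{ij}t}$ have distinct exponents, so the $f_{ij}$ are algebraically independent. We compare coefficients, as in the moment method of [4]. All mixed moments of $\hat\xi$ and $\xi$ agree, and these bounded vectors therefore have the same law. Thus $\tilde g\notin\mathcal B_{x,k}$. ∎
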